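# DOOB'S INEQUALITY AND A NONLINEAR CENTRAL LIMIT THEOREM ON VAPNIK–ČERVONENKIS CLASSES OF FINITE HEIGHT OR FINITE FRACTIONAL DIMENSION

Claude

*Autonomous unpublished manuscript*

A function of independent random variables is conditioned on the variables located in a set $C$. We prove Doob's $L^p$ inequality, $p>1$, for the supremum over $C\in\mathscr C$, provided $\mathscr C$ has finite height (such as the zero sets of a finite-dimensional function space) or finite fractional dimension (such as the paths in a tree). The constant is independent of the number of variables and of their laws. For countable classes of either kind, a uniform CLT follows for square-integrable Poisson $U$-statistics of infinite order. Finite breadth is necessary for both results, and is sufficient among stable classes. Its sufficiency in general is left open.

*Key words and phrases.* Set-indexed martingale, maximal inequality, central limit theorem, Vapnik–Červonenkis class, multiple Wiener integral.

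## 1. Introduction

Let $\xi_1,\dots,\xi_n$ be independent random elements, attached to points $t_1,\dots,t_n$ (not necessarily distinct) of a set $T$. For an integrable function $f$ of these variables and a class $\mathscr C$ of subsets of $T$, put
$$E_Cf:=E[f\mid \xi_i,\ t_i\in C],\qquad Mf:=\sup_{C\in\mathscr C}|E_Cf|.$$
Let $\Phi_p(\mathscr C)$ be the least constant such that
$$\|Mf\|_p\le \Phi_p(\mathscr C)\|f\|_p \tag{1.1}$$
for all $n$, all points, all laws and all $f$.

When $f=\sum f_i(\xi_i)$ with centered terms, $E_Cf$ is a partial sum over $C$. Bounding $Mf$ is then the basic problem of empirical process theory, and the Vapnik–Červonenkis (VC) property solves it. Dudley (1978) proved the CLT on VC classes, and Alexander (1987) found necessary and sufficient conditions in the presence of arbitrary weights. These theorems concern linear statistics. Our question is which classes allow a uniform theory for *arbitrary* statistics.

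If $\mathscr C$ is a chain, (1.1) is Doob's inequality. By iteration it holds for intersections of sets taken from $d$ fixed chains, which is the theorem of Cairoli (1970). For the class of all finite sets even almost sure convergence fails (Dieudonné (1950)). On general VC classes there are maximal inequalities for Banach-valued sums (Bednorz and Latała (2014)) and for statistics of a fixed order, with constants that grow with the order (Arcones and Giné (1993), Chiang (2025)). We know of no earlier proof of (1.1) beyond Cairoli's setting and its direct consequences.

Alexander's theorem points to the obstruction. His criterion involves the mass $a_P(\varepsilon)$ of the union of all sets in the class having mass at most $\varepsilon$. For the intervals $[0,t]$ this is at most $\varepsilon$, and the weighted CLT departs from its classical form when it is much larger. It turns out that (1.1) forces the *complements* of the sets in $\mathscr C$ to satisfy $a_P(\varepsilon)=O(\varepsilon)$ uniformly in $P$. This condition, finite breadth, is strictly stronger than the VC property. It excludes the half-planes.

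We prove (1.1) for all $p>1$ under either of two conditions. The first is that chains of intersections of sets in $\mathscr C$ have bounded length. It covers hyperplanes and algebraic hypersurfaces of bounded degree, in a fixed dimension over any field, and it settles the problem for all stable classes. The second replaces Cairoli's $d$ chains by a single random chain. In Section 3 we deduce a CLT, uniform over $\mathscr C$, for the Poisson form of the infinite-order statistics of Dynkin and Mandelbaum (1983). The one-parameter invariance principle for those statistics is due to Mandelbaum and Taqqu (1984).

## 2. The main results

Consider points $t_1,\dots,t_m$ and sets $C_1,\dots,C_m\in\mathscr C$ such that
$$t_j\notin C_j\ \text{ for all } j,\qquad t_j\in C_k\ \text{ for } j<k. \tag{2.1}$$

- The *height* $h(\mathscr C)$ is the supremum of all such $m$.
- The *breadth* $b(\mathscr C)$ is the supremum when we also require $t_j\in C_k$ for all $j>k$.
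- $\mathscr C$ is *stable* if $m$ is bounded when we require instead $t_j\notin C_k$ for all $j>k$.

A class of breadth $b$ shatters no set of $b+1$ points, so it is a VC class.

The *fractional dimension* $D(\mathscr C)$ is the infimum of the $D\ge1$ with the following property. Every finite $I\subset T$ carries a random linear order such that
$$\Pr[\,i\text{ comes after every point of }C\cap I\,]\ge 1/D\quad\text{for all } C\in\mathscr C,\ i\in I\setminus C. \tag{2.2}$$
By compactness, a finite infimum is attained. This adapts a notion of Brightwell and Scheinerman (1992) for partial orders. Intersections from $d$ chains have $D\le d$, as one sees by choosing one of the chains at random.

**THEOREM 2.1.** *Let $1<p<\infty$.*

(i) *If $h(\mathscr C)\le h<\infty$, then $\Phi_p(\mathscr C)$ is bounded by a constant depending only on $h$ and $p$.*

(ii) *If $D(\mathscr C)\le D<\infty$, then $\Phi_p(\mathscr C)$ is bounded by a constant depending only on $D$ and $p$. Moreover, for every event $A$ and $0<\lambda\le1$,*
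$$\mathbb P[M1_A\ge\lambda]\le\big(1-(1-\lambda)^{1/D}\big)^{-D}\,\mathbb P(A). \tag{2.3}$$

(iii) *Every nonempty class satisfies $\Phi_p(\mathscr C)\ge\frac12(b(\mathscr C)+1)^{1/p}$.*

For $D=1$, (2.3) is Doob's weak inequality for indicators. Its behavior as $\lambda\to1$ parallels the estimate of Hagelstein and Parissis (2014) for the strong maximal function.

Apply Ramsey's theorem to the pairs $j>k$ in (2.1). It shows that a stable class of finite breadth has finite height, a known fact (see Fabiański, Pilipczuk, Siebertz and Toruńczyk (2019)). This gives a characterization.

**COROLLARY 2.2.** *For a stable class $\mathscr C$ the following are equivalent:*

(i) *$\Phi_p(\mathscr C)<\infty$ for some $p\in(1,\infty)$;*

(ii) *$\Phi_p(\mathscr C)<\infty$ for all $p\in(1,\infty)$;*

(iii) *$b(\mathscr C)<\infty$.*

**REMARK 2.3.** We expect Corollary 2.2 to hold without stability, but we have not proved this. For unstable classes, our sufficient conditions are those given by Theorem 2.1 together with the next proposition.

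**PROPOSITION 2.4.** *Let $\mathscr C\sqcap\mathscr D:=\{C\cap C':C\in\mathscr C,\ C'\in\mathscr D\}$. Then*
$$\Phi_p(\mathscr C\cup\mathscr D)\le\Phi_p(\mathscr C)+\Phi_p(\mathscr D),\qquad \Phi_p(\mathscr C\sqcap\mathscr D)\le\Phi_p(\mathscr C)\Phi_p(\mathscr D),$$
*and $D(\mathscr C\sqcap\mathscr D)\le D(\mathscr C)+D(\mathscr D)$.*

Inequality (1.1) has two useful dual forms. The first limits the effect of choosing a subsample after seeing the data. The second says that the second moment method loses only a constant factor, as Lyons (1992) proved for percolation on trees.

**COROLLARY 2.5.** *Suppose $\mathscr C$ has finite height or finite fractional dimension.*

(i) *Choose $C\in\mathscr C$ as a measurable function of $\xi=(\xi_i)$. Form $\xi^*$ by replacing the variables outside $C$ with independent copies. Then for all measurable $A$ and all $p>1$,*
$$\mathbb P[\xi^*\in A]\le\Phi_p(\mathscr C)\,\mathbb P[\xi\in A]^{1/p}.$$

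(ii) *Let $R_1,\dots,R_m$ be events whose union $U$ has positive probability, with $R_j$ determined by the variables in some $C_j\in\mathscr C$. There are functions $\varphi_j\ge0$ of the variables in $C_j$, vanishing off $R_j$, such that $N=\sum\varphi_j$ satisfies*
$$(EN)^2/EN^2\le\mathbb P(U)\le\Phi_2(\mathscr C)^2\,(EN)^2/EN^2.$$

**REMARK 2.6.** For a countable class of measurable sets, Alexander's function for the complements is
$$a'_P(\varepsilon):=P\Big[\bigcup\{C^c:C\in\mathscr C,\ P(C^c)\le\varepsilon\}\Big].$$
An irredundant finite union of complements has at most $b(\mathscr C)$ terms, so $a'_P(\varepsilon)\le b(\mathscr C)\varepsilon$. The uniform law on the $m$ points in the definition of breadth gives $a'_P(1/m)=1$. Hence $b(\mathscr C)=\sup_{P,\varepsilon}a'_P(\varepsilon)/\varepsilon$. This identity is essentially due to Hanneke and Yang (2015).

## 3. Nonlinear statistics

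Let $(T,\mathscr B,P)$ be a probability space and let $\mathscr C\subset\mathscr B$ be countable. Let $\eta_n$ be a Poisson process with intensity $nP$, and let $W$ be Gaussian white noise with control measure $P$. Write $I_k^{(n)}$ and $I_k$ for the multiple integrals with respect to $\eta_n-nP$ and $W$; see Last and Penrose (2018) for the former.

Take symmetric kernels $\psi_k\in L^2(P^k)$ with
$$\|\psi\|^2:=\sum_{k\ge0}k!\,\|\psi_k\|_2^2<\infty, \tag{3.1}$$
and set
$$F_n:=\sum_{k\ge0}n^{-k/2}I_k^{(n)}(\psi_k),\qquad F:=\sum_{k\ge0}I_k(\psi_k).$$
Both have second moment $\|\psi\|^2$, and every square-integrable functional of $W$ arises as such an $F$. Their best predictions from the data in $C$ are
$$Z_n(C):=E[F_n\mid\eta_n|_C],\qquad Z(C):=E[F\mid W|_C].$$
When $\psi_1=1$ and the other kernels vanish, $Z_n$ is the Poissonized empirical process.

**THEOREM 3.1.** (i) *Suppose $\Phi_2(\mathscr C)<\infty$, as is the case if $\mathscr C$ has finite height or finite fractional dimension. Then for every $P$ and every $\psi$ satisfying (3.1), $Z$ is a.s. bounded and uniformly continuous for the pseudometric $P(C\triangle C')$, and $Z_n\Rightarrow Z$ in $l^\infty(\mathscr C)$.*

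(ii) *If $b(\mathscr C)=\infty$, there are a law $P$ and kernels satisfying (3.1) for which $\sup_{\mathscr C}Z=\infty$ a.s., and $Z_n$ does not converge weakly in $l^\infty(\mathscr C)$.*

*In particular, a stable class satisfies the conclusion of* (i) *if and only if it has finite breadth.*

**EXAMPLE 3.2.** *Zero sets.* Let $\mathscr C$ consist of the zero sets of the members of a $d$-dimensional space of functions with values in any field. If $C_k=\{g_k=0\}$ in (2.1), the matrix $(g_k(t_j))$ is triangular and nonsingular. So $h(\mathscr C)\le d$.

This case is not contained in Cairoli's theorem, nor in Theorem 2.1(ii). By Chebyshev's inequality, a random line in $\mathbb F_q^2$ misses a given set of density $\delta$ with probability at most $1/(q\delta)$. In any order, therefore, a random point comes after a whole independent random line with probability at most $(1+\log q)/q$. The lines thus have $D\ge(q-1)/(1+\log q)$, while $\Phi_p$ is bounded uniformly in $q$.

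**EXAMPLE 3.3.** *Trees.* In a rooted tree, the unions of at most $k$ paths from the root have $D\le2^k$. To see this, order a finite subtree containing the root by first visits in a depth-first search. Take the children of each vertex in an independent uniform order.

Let $v\notin C$. For each proper ancestor $w$ of $v$, let $c_w$ count the children of $w$ that lie in $C$ and do not lead to $v$. Then $\sum c_w\le k$, and $v$ comes after all of $C$ with probability at least $\prod(1+c_w)^{-1}\ge2^{-k}$.

A vertex together with its descendants forms an interval in a depth-first order, so these sets have $D\le2$. By Proposition 2.4, the class of *all* finite paths in a tree has $D\le6$.

No fixed number of chains generates the paths of all trees. Given $d$ orders on sufficiently many siblings, the Erdős–Szekeres theorem yields three that are monotone in every order. No initial segment then separates the middle one from the path joining the other two.

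**EXAMPLE 3.4.** *Half-planes.* Let $P$ be uniform on a disc. The disc contains arbitrarily many disjoint caps, and the proof of Theorem 3.1(ii) applies to this $P$. So some square-integrable functional of white noise has a.s. unbounded conditional expectations over the half-planes.

## 4. Proof of the main theorem

The two upper bounds rest on different ideas.

For finite height we expand $f$ in martingale differences. The difference at a point $t$ is seen only by the sets containing $t$, and these form a class of smaller height. The sup norm is too weak to carry this induction, so we use a Hölder norm with respect to a variable measure. On a chain it is a variation norm, as in Lépingle (1976). The chaining in Lemma 4.4 uses randomly chosen predictable approximations, an idea found in Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev (2021). The last step bounds the maximal constant by a smaller power of itself, in the manner of Nagel, Stein and Wainger (1978).

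For finite fractional dimension we prove a covering inequality by entropy and then integrate it. The route from covering lemmas to multiparameter maximal inequalities goes back to Córdoba and Fefferman (1975).

We use three known results. The first is from Burkholder (1966). For the second, see van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1. The third is Shearer's inequality (Chung, Graham, Frankl and Shearer (1986)) in its relative entropy form; see Madiman and Tetali (2010).

**LEMMA 4.1.** *If $f$ has martingale differences $d_t$ and $1<p<\infty$, then $\|(\sum d_t^2)^{1/2}\|_p\le K(p)\|f\|_p$.*

**LEMMA 4.2.** *Let $Q_m$ be the empirical measure of $m$ i.i.d. points with law $Q$. If a finite class $\mathscr A$ of measurable sets has VC dimension at most $v$, then $E\max_{\mathscr A}|Q_m-Q|\le K(v)m^{-1/2}$.*

**LEMMA 4.3.** *Let $Q$ be a product probability on a finite product space, and let $\mu\ll Q$ be a probability. Let $\Gamma$ be a random set of coordinates which contains each coordinate with probability at most $\delta$. Then the relative entropies of the marginals satisfy $E\,\mathrm{KL}(\mu_\Gamma\|Q_\Gamma)\le\delta\,\mathrm{KL}(\mu\|Q)$.*

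We identify $C$ with the subset $\{i:t_i\in C\}$ of $I=\{1,\dots,n\}$. There are finitely many such subsets, so $M$ is continuous on $L^p$. By approximation we may assume that each $\xi_i$ takes finitely many values, all with positive probability. This reduction also applies to (2.3), whose right side is continuous in $\lambda$.

### Finite height

Write each $\xi_i$ as a function of a sequence of independent fair signs, all attached to $t_i$, and approximate again. This does not increase the height. So we may assume that the variables are fair signs $\varepsilon_i$.

A *closure system* on $I$ is a family $\mathscr L$ of subsets which contains $I$ and is closed under intersection. We write $\operatorname{cl}S$ for its smallest member containing $S$. Its *length* is the largest number of strict inclusions in a chain of its members. Its VC dimension is at most its length, since the closures of the initial segments of a shattered set increase strictly.

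The closure system generated by $\mathscr C$ has length at most $h(\mathscr C)$. Indeed, given $J_0\subsetneq\dots\subsetneq J_m$ in it, choose a point of $J_j\setminus J_{j-1}$ and a set $C_j\supset J_{j-1}$ in $\mathscr C$ that omits this point. These satisfy (2.1).

For $X:\mathscr L\to\mathbb R$ and $0<\alpha\le\frac12$, let $[X]_\alpha$ be the least $A$ for which some probability $\nu$ on $I$ satisfies
$$|X(L)-X(L')|\le A\,\nu(L\triangle L')^\alpha\quad\text{for all }L,L'\in\mathscr L.$$
The minimum exists by compactness. Put
$$|X|_\infty:=\max_{\mathscr L}|X|,\qquad |X|_\alpha:=|X|_\infty+[X]_\alpha.$$
This is a norm, since by concavity
$$A\nu^\alpha+A'\nu'^\alpha\le(A+A')\Big(\frac{A\nu+A'\nu'}{A+A'}\Big)^\alpha.$$
An increment of $X$ is bounded both by $2|X|_\infty$ and by $[X]_\alpha\nu^\alpha$. Taking the geometric mean gives
$$|X|_{\alpha/2}\le3\big(|X|_\infty|X|_\alpha\big)^{1/2}. \tag{4.1}$$

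Until the end of the proof of part (i), $1<p<2$, and $K$ denotes constants depending only on $h$, $p$ and the Hölder exponent.

**LEMMA 4.4.** *Let $\mathscr L$ have length at most $h$, let $0<\alpha\le\frac14$, and put $\beta=\alpha/5$. For $t=1,\dots,N$, let $Y_t:\mathscr L\to\mathbb R$ be determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$. Then $X=\sum\varepsilon_tY_t$ satisfies*
$$E|X|_\beta^p\le K\,E\Big(\sum_t|Y_t|_\alpha^2\Big)^{p/2}.$$

**PROOF.** Put $a_t=|Y_t|_\alpha$ and $s_t=a_1^2+\dots+a_t^2$. We first show that
$$s_N\le1\ \text{ a.s.}\quad\Longrightarrow\quad E|X|_\beta^2\le K. \tag{4.2}$$

*Approximating sets.* Let $\nu_t$ be a measure attaining $[Y_t]_\alpha$, chosen as a function of $Y_t$. Divide $(s_{t-1},s_t]$ into consecutive intervals of lengths $a_t^2\nu_t\{i\}$, $i\in I$, and let $\pi=i$ on the $i$th interval. Extend $\pi$ by a constant on $(s_N,1]$. Both $s_t$ and the restriction of $\pi$ to $(0,s_t]$ are determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$.

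Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1]$ and independent of the signs. For $L\in\mathscr L$ and $k\ge0$ define
$$L_t^k:=\operatorname{cl}\{\pi(U_j):j\le2^k,\ U_j\le s_t,\ \pi(U_j)\in L\},\qquad X^k(L):=\sum_t\varepsilon_tY_t(L_t^k).$$
The sets $L_t^k$ lie in $L$ and increase in both $t$ and $k$.

The set
$$B:=\bigcup_t\big((s_{t-1},s_t]\cap\pi^{-1}(L\setminus L_t^k)\big)$$
has Lebesgue measure $\sum_ta_t^2\nu_t(L\setminus L_t^k)$, and it contains none of $U_1,\dots,U_{2^k}$. As $t$ varies, $L_t^k$ takes at most $h+1$ values. So $B$ is a union of at most $h+1$ sets of the form $(s_t,s_{t'}]\cap\pi^{-1}(L\setminus J)$ with $L,J\in\mathscr L$.

For fixed signs, these unions form a finite class. By Sauer's lemma it has at most $(m+1)^{2(h+1)^2}$ traces on any $m$ points, so its VC dimension is bounded in terms of $h$. Lemma 4.2 therefore shows that
$$\Delta_k:=\max_L\sum_ta_t^2\nu_t(L\setminus L_t^k)\quad\text{satisfies}\quad E\Delta_k\le K2^{-k/2}. \tag{4.3}$$
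Since $\Delta_k$ is nonincreasing, $\Delta_k\to0$ a.s., and hence $X^k\to X$ a.s.

*Chaining.* For a set $\sigma$ of at most $h$ positive integers, let
$$J_t^\sigma:=\operatorname{cl}\{\pi(U_j):j\in\sigma,\ U_j\le s_t\}.$$
Given the $U_j$, this sequence is predictable.

For each $L$ there is such a $\sigma\subset\{1,\dots,2^k\}$ with $L_t^k=J_t^\sigma$ for all $t$. To find it, run through the indices used in $L_N^k$ in increasing order of $U_j$, and keep those that enlarge the closure. At most $h$ are kept.

There are at most $n_k=(2^{k+1}+1)^{2h}$ pairs $\sigma,\sigma'\subset\{1,\dots,2^{k+1}\}$ of size at most $h$. For each pair, let
$$Z_{\sigma\sigma'}:=\sum_t\varepsilon_t\big(Y_t(J_t^{\sigma'})-Y_t(J_t^\sigma)\big),$$
and let $V_{\sigma\sigma'}$ be the sum of the squares of its terms. Predictability and the bound $\cosh x\le e^{x^2/2}$ give
$$E\exp\big(\pm\lambda Z_{\sigma\sigma'}-\lambda^2V_{\sigma\sigma'}/2\big)\le1,\qquad\lambda>0.$$
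So $W_k:=\max_{\sigma,\sigma'}(|Z_{\sigma\sigma'}|-\lambda V_{\sigma\sigma'}/2)_+$ satisfies $\mathbb P[W_k>u]\le2n_ke^{-\lambda u}$, and therefore $\|W_k\|_2\le K(k+1)/\lambda$.

For the pair that represents $X^{k+1}(L)-X^k(L)$, Hölder's inequality and $s_N\le1$ give
$$V_{\sigma\sigma'}\le\sum_ta_t^2\nu_t(L\setminus L_t^k)^{2\alpha}\le\Delta_k^{2\alpha}.$$
Thus $\delta_k:=|X^{k+1}-X^k|_\infty\le W_k+\lambda\Delta_k^{2\alpha}/2$. Since $4\alpha\le1$, (4.3) and Jensen's inequality give $\|\Delta_k^{2\alpha}\|_2\le K2^{-k\alpha}$. With $\lambda=2^{k\alpha/2}$ we obtain
$$\|\delta_k\|_2\le K(k+1)2^{-k\alpha/2}. \tag{4.4}$$
Also $E|X^0|_\infty^2\le2$, because only $\sigma=\emptyset$ and $\sigma=\{1\}$ occur at level $0$. Hence $E|X|_\infty^2\le K$.

*The Hölder bound.* Let $\nu$ be the mixture over $k\ge0$, with weights $2^{-k-1}$, of the empirical measures of $\pi(U_1),\dots,\pi(U_{2^k})$. If $\nu(L\triangle L')<2^{-2k-1}$, then $L$ and $L'$ contain the same ones among these $2^k$ points. In that case $X^k(L)=X^k(L')$, so $|X(L)-X(L')|\le2\sum_{l\ge k}\delta_l$. It follows that
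$$[X]_\beta\le K\Big(|X|_\infty+\sum_k2^{2\beta k}\delta_k\Big).$$
As $2\beta<\alpha/2$, (4.4) now proves (4.2).

*Removing the bound on $s_N$.* Let $S=s_N^{1/2}$. For $j\in\mathbb Z$ put
$$X_j:=\sum_t\varepsilon_tY_t1_{[4^{j-1}<s_t\le4^j]},\qquad r_j:=\mathbb P[S>2^{j-1}].$$
The event that $s_t$ first exceeds $4^{j-1}$ at time $t$ is determined by the earlier signs. Conditioning on those signs and applying (4.2) to $2^{-j}X_j$ gives $E|X_j|_\beta^2\le K4^jr_j$.

On $[S>0]$ define the integer $\kappa$ by $2^{\kappa-1}<S\le2^\kappa$, so that $X=\sum_{l\ge0}X_{\kappa-l}$. On $[S=0]$ all these sums are taken to be $0$. Two applications of Hölder's inequality give
$$E|X_{\kappa-l}|_\beta^p\le K\sum_j2^{jp}r_j^{p/2}r_{j+l}^{1-p/2}\le K2^{-lp(1-p/2)}\sum_j2^{jp}r_j.$$
The last sum is at most $K\,ES^p$. Take $p$th roots and sum over $l$. □

**PROPOSITION 4.5.** *Let $\mathscr L$ be a closure system on $I$ of length at most $h$, and let $\gamma_h=\frac12\,10^{-h}$. For every function $f$ of the signs, $X(L):=E_Lf$ satisfies*
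$$E|X|_{\gamma_h}^p\le K\,E|f|^p.$$

**PROOF.** For $h=0$ we have $\mathscr L=\{I\}$, and there is nothing to prove. Let $h\ge1$, assume the result for $h-1$, and write $\gamma=\gamma_{h-1}$.

Let $M$ be the maximal operator of $\mathscr L$, and let $\Phi$ be its norm on $L^p$ of this finite cube. Then $1\le\Phi<\infty$.

Put $J=\operatorname{cl}\emptyset$, and order the coordinates so that those in $J$ come first. Then
$$f=E_Jf+\sum_{t\notin J}\varepsilon_tg_t,$$
where $g_t$ depends only on the coordinates before $t$. Consequently
$$X=E_Jf+\sum_{t\notin J}\varepsilon_t\,\mathcal T_tg_t,\qquad(\mathcal T_tg)(L):=1_{[t\in L]}E_Lg, \tag{4.5}$$
and $\mathcal T_tg_t$ is predictable.

For $t\notin J$, the family $\{L\in\mathscr L:t\in L\}$ is a closure system of length at most $h-1$. Extending a function on it by zero multiplies its norm by at most $3$. To see this, average its controlling measure with the point mass at $t$. The induction hypothesis thus gives, for every function $g$ of the signs,
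$$E|\mathcal T_tg|_\gamma^p\le K\,E|g|^p. \tag{4.6}$$

We need a square function version of (4.6). Let $G=(\sum g_t^2)^{1/2}$. For $l\ge0$ define
$$g_{tl}:=g_t1_{[2^{-l-1}G<|g_t|\le2^{-l}G]},\qquad b_{tl}:=|\mathcal T_tg_{tl}|_\gamma,\qquad w_l:=2^{-l}MG,$$
and put $u_t^2:=\sum_lw_l^{2-p}b_{tl}^p$. Note that $|\mathcal T_tg_{tl}|_\infty\le\min(b_{tl},w_l)$.

If $u_t=0$, then $\mathcal T_tg_t=0$. Otherwise $b_{tl}\le u_t(u_t/w_l)^{2/p-1}$, and (4.1) yields
$$|\mathcal T_tg_{tl}|_{\gamma/2}\le3u_t\min\big\{(u_t/w_l)^{2/p-1},\ (w_l/u_t)^{1-1/p}\big\}.$$
Both exponents are positive and $(w_l)$ is geometric. Summing over $l$ gives $|\mathcal T_tg_t|_{\gamma/2}\le Ku_t$.

Now $\sum_tu_t^2=(MG)^{2-p}\Lambda$, where $\Lambda:=\sum_{t,l}2^{-l(2-p)}b_{tl}^p$. Wherever $g_{tl}\ne0$ we have $2^{-l}<2|g_t|/G$. So (4.6) gives
$$E\Lambda\le K\,E\sum_{t,l}2^{-l(2-p)}|g_{tl}|^p\le K\,EG^p.$$
By Hölder's inequality and Lemma 4.1,
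$$E\Big(\sum_t|\mathcal T_tg_t|_{\gamma/2}^2\Big)^{p/2}\le K\big(E(MG)^p\big)^{1-p/2}(E\Lambda)^{p/2}\le K\Phi^{p(1-p/2)}E|f|^p.$$

Apply Lemma 4.4 to (4.5) with $\alpha=\gamma/2$, conditionally on the coordinates in $J$. Since $\gamma/10=\gamma_h$, we get
$$\big(E|X|_{\gamma_h}^p\big)^{1/p}\le K\Phi^{1-p/2}\|f\|_p. \tag{4.7}$$
But $Mf\le|X|_{\gamma_h}$, so $\Phi\le K\Phi^{1-p/2}$. As $\Phi$ is finite, $\Phi\le K^{2/p}$. Substituting this in (4.7) completes the induction. □

**PROOF OF THEOREM 2.1(i).** For $1<p<2$, apply Proposition 4.5 to the closure system generated by $\mathscr C$. Interpolation with the trivial $L^\infty$ bound gives the remaining values of $p$. □

### Finite fractional dimension

Merge the variables attached to the same point, so that $I\subset T$, and fix a random order satisfying (2.2). Put $\theta=1-1/D$. Let $\widehat C$ be the shortest initial segment containing $C$. Each $i\notin C$ belongs to $\widehat C$ with probability at most $\theta$.

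A *cylinder with base* $C\in\mathscr C$ is an event that prescribes the values of the variables in $C$.

**LEMMA 4.6.** *Let $\mathscr S$ be a finite family of cylinders. For $R\in\mathscr S$, let $\rho(R)$ be the conditional probability, given $R$, that no other member of $\mathscr S$ occurs. If all $\rho(R)>0$, then*
$$\sum_{R\in\mathscr S}\mathbb P(R)\rho(R)^\theta\le\mathbb P\Big(\bigcup\mathscr S\Big).$$

**PROOF.** Let $R$ have base $C$, and let $Q$ be the law of the variables outside $C$. Let $S_R$ be the set of their values for which, on $R$, no other member occurs. Thus $Q(S_R)=\rho(R)$.

Fix the order, and list the cylinders by increasing size of $\widehat C$. Put $\Gamma=\widehat C\setminus C$, and let $S_R'$ be the projection of $S_R$ on the coordinates in $\Gamma$.

The cylinders listed before $R$ depend only on the variables in $\widehat C$. So none of them contains a point of $R$ whose $\Gamma$-coordinates lie in $S_R'$. Therefore
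$$\mathbb P\Big(\bigcup\mathscr S\Big)\ge\sum_R\mathbb P(R)\,Q_\Gamma(S_R').$$

Let $\mu=Q(\cdot\mid S_R)$. Its marginal $\mu_\Gamma$ is carried by $S_R'$, so $Q_\Gamma(S_R')\ge\exp(-\mathrm{KL}(\mu_\Gamma\|Q_\Gamma))$. Now average over the order. By Jensen's inequality and Lemma 4.3,
$$EQ_\Gamma(S_R')\ge\exp\big(-\theta\,\mathrm{KL}(\mu\|Q)\big)=\rho(R)^\theta.\qquad\square$$

**PROOF OF THEOREM 2.1(ii).** Let $\mathscr R$ be the family of cylinders $R$ with $\mathbb P(A\mid R)\ge\lambda$. Its union is $U=[M1_A\ge\lambda]$, which we may assume nonempty. For $0\le x<1$ put
$$v(x):=\max_{\mathscr S\subset\mathscr R}\Big\{\mathbb P\Big(\bigcup\mathscr S\Big)-x\sum_{R\in\mathscr S}\mathbb P(R)\Big\}.$$
This function is positive, continuous and piecewise linear, and $v(0)=\mathbb P(U)$.

Let $x>0$ be a point of differentiability, and let $\mathscr S$ attain the maximum there. Then $\sum_{\mathscr S}\mathbb P(R)=-v'(x)$. Deleting one member cannot increase the value, so $\rho(R)\ge x$ for all $R\in\mathscr S$. By Lemma 4.6,
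$$-v'(x)\,x^\theta\le v(x)-xv'(x).$$
Equivalently,
$$\frac{v'(x)}{v(x)}\ge-\frac1{x^\theta-x}=\frac d{dx}\,D\log(1-x^{1/D}).$$
Integration gives $v(x)\ge(1-x^{1/D})^D\,\mathbb P(U)$. On the other hand, $\mathbb P(R\setminus A)\le(1-\lambda)\mathbb P(R)$ for $R\in\mathscr R$, so $v(1-\lambda)\le\mathbb P(A)$. This proves (2.3). In particular,
$$\mathbb P[M1_A\ge\lambda]\le(D/\lambda)^D\,\mathbb P(A). \tag{4.8}$$

It remains to bring the exponent of $\lambda$ down towards $1$. Take $r$ independent copies of the order, and now let $\widehat C$ be the intersection of the $r$ shortest initial segments containing $C$. Each $i\notin C$ lies in $\Gamma=\widehat C\setminus C$ with probability at most $\delta:=\theta^r$.

Let $\widehat M$ be the maximal operator of the sets $\widehat C$, and put $A'=[\widehat M1_A\ge\lambda/2]$. Since $E_{S\cap S'}=E_SE_{S'}$, we may apply Doob's inequality $r$ times. For any $s>1$ and any realization of the orders, this gives
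$$\mathbb P(A')\le\Big(\frac s{s-1}\Big)^{rs}\Big(\frac2\lambda\Big)^s\,\mathbb P(A). \tag{4.9}$$

Fix $R\in\mathscr R$ with base $C$. Let $Q$ be the law of the variables outside $C$, and let $\mu$ be their law given $A\cap R$. Then $\mathrm{KL}(\mu\|Q)\le\log(1/\lambda)$. By Lemma 4.3 and Markov's inequality, with probability at least $\frac12$ over the orders,
$$\mathrm{KL}(\mu_\Gamma\|Q_\Gamma)\le2\delta\log(1/\lambda). \tag{4.10}$$

On $R$, the density of $\mu_\Gamma$ with respect to $Q_\Gamma$ equals $E_{\widehat C}1_A/\mathbb P(A\mid R)$. Let $H$ be the set where this density is at least $\frac12$. Then $\mu_\Gamma(H)\ge\frac12$ and $\mathbb P(A'\mid R)\ge Q_\Gamma(H)$. Passing to the partition $\{H,H^c\}$ gives
$$\mathrm{KL}(\mu_\Gamma\|Q_\Gamma)\ge\tfrac12\log\frac1{Q_\Gamma(H)}-\log2.$$
So (4.10) implies $\mathbb P(A'\mid R)\ge\lambda^{4\delta}/4$.

Thus each point of $U$ belongs to $[M1_{A'}\ge\lambda^{4\delta}/4]$ with probability at least $\frac12$ over the orders. Average over the orders, and apply (4.8) to $A'$ and then (4.9). The result is
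$$\mathbb P[M1_A\ge\lambda]\le K(D,r,s)\,\lambda^{-(s+4\delta D)}\,\mathbb P(A).$$
Given $p>1$, choose $s$ and $r$ so that $p_0:=s+4\delta D<p$. Then $M$ is of restricted weak type $(p_0,p_0)$, and it is a contraction on $L^\infty$. A sublinear operator with these two properties is bounded on $L^p$, with a norm controlled by $p$, $p_0$ and the weak type constant (Stein and Weiss (1971), Chapter V). □

**PROOF OF THEOREM 2.1(iii).** Take $m$ points and sets with $t_j\in C_k$ exactly when $j\ne k$. Attach fair signs to the points, and let $A$ be the event that all signs are positive. Then $M1_A\ge\frac12$ whenever at most one sign is negative. That event has probability $(m+1)\mathbb P(A)$. □

**PROOF OF PROPOSITION 2.4.** The first bound is immediate, and the second follows from $E_{C\cap C'}=E_CE_{C'}$. For the third, use the random order of $\mathscr C$ or that of $\mathscr D$, with probabilities proportional to $D(\mathscr C)$ and $D(\mathscr D)$. □

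**PROOF OF COROLLARY 2.5.** In (i), $\mathbb P[\xi^*\in A\mid\xi]\le M1_A$. Take expectations and use (1.1).

In (ii), let $g_j$ be the indicator of $R_j\setminus\bigcup_{k<j}R_k$, and put $\varphi_j=E_{C_j}g_j$. Then $EN=\mathbb P(U)$, and for $f\ge0$,
$$E(Nf)=\sum_jE(g_jE_{C_j}f)\le\mathbb P(U)^{1/2}\,\Phi_2(\mathscr C)\|f\|_2.$$
Hence $EN^2\le\Phi_2(\mathscr C)^2\,\mathbb P(U)$, which is the upper bound. The lower bound is the Cauchy–Schwarz inequality, since $N$ vanishes off $U$. □

## 5. Proofs for nonlinear statistics

**PROOF OF THEOREM 3.1(i).** Finitely many sets of $\mathscr C$ generate a finite partition of $T$. The restrictions of $\eta_n$ to its cells are independent, and so are those of $W$. Attach each restriction to a point of its cell, apply (1.1), and let the finite subclass increase to $\mathscr C$. This gives
$$E\sup_{\mathscr C}|Z_n|^2\le\Phi_2(\mathscr C)^2\|\psi\|^2,\qquad E\sup_{\mathscr C}|Z|^2\le\Phi_2(\mathscr C)^2\|\psi\|^2. \tag{5.1}$$

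Call $\psi$ *simple* if it is a finite linear combination of symmetrizations of kernels $1_{A_1}^{\otimes k_1}\otimes\dots\otimes1_{A_m}^{\otimes k_m}$ with disjoint $A_j$. Simple $\psi$ are dense for the norm (3.1).

Define polynomials $q_k(x,a,u)$ by
$$q_0=1,\qquad q_1=x,\qquad q_{k+1}=(x-ku)q_k-kaq_{k-1}.$$
These are rescaled Charlier polynomials for $u>0$ and Hermite polynomials for $u=0$. Conditioning a multiple integral on the data in $C$ restricts its kernel to $C^k$. So for a single kernel of the above form, with $\zeta_n=n^{-1/2}(\eta_n-nP)$,
$$Z_n(C)=\prod_jq_{k_j}\big(\zeta_n(A_j\cap C),\,P(A_j\cap C),\,n^{-1/2}\big).$$
The same formula holds for $Z$, with $W$ in place of $\zeta_n$ and $0$ in place of $n^{-1/2}$.

By Theorem 2.1(iii), $\mathscr C$ has finite breadth. For any finitely many $A_j$, the sets $A_j\cap C$ therefore form a countable VC class. Such a class is $P$-Donsker (Dudley (1978)). Conditioning on the Poisson sample size, we see that $\zeta_n\Rightarrow W$ on it, and that $W$ is a.s. bounded and uniformly continuous there. The continuous mapping theorem now proves (i) for simple $\psi$.

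For general $\psi$, choose simple $\psi^{(m)}\to\psi$ and apply (5.1) to $\psi-\psi^{(m)}$. The corresponding processes approximate $Z_n$ and $Z$ in the sup norm, in mean square and uniformly in $n$. Along a subsequence the approximation of $Z$ holds almost surely, so $Z$ is bounded and uniformly continuous. Testing against bounded Lipschitz functions then gives $Z_n\Rightarrow Z$. □

**PROOF OF THEOREM 3.1(ii).** For each $m\ge2$, choose $2^m-1$ points $t_{mj}$ and sets $C_{mj}\in\mathscr C$ with $t_{mj}\in C_{mk}$ exactly when $j\ne k$. For fixed $m$ the sets
$$B_{mj}:=\bigcap_{k\ne j}C_{mk}\setminus C_{mj}$$
are nonempty and disjoint. Let $P$ be any law charging all of them, such as a mixture of the point masses at the $t_{mj}$.

For fixed $m$, the signs of the $W(B_{mj})$ form a uniformly distributed binary word of length $2^m-1$. Let $A_m$ be the event that this word belongs to the Hamming code. Then $\mathbb P(A_m)=2^{-m}$, and every word differs from some codeword in at most one place.

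The noise in $C_{mj}$ determines all letters except the $j$th, and is independent of that one. Hence
$$\max_j\mathbb P\big(A_m\mid W|_{C_{mj}}\big)\ge\tfrac12\quad\text{a.s.}$$
The variable $F=\sum_m m1_{A_m}$ is square integrable, so its chaos kernels satisfy (3.1). Its terms are nonnegative, so $\sup_{\mathscr C}Z\ge m/2$ a.s. for every $m$.

By part (i) applied to finite subclasses, the finite-dimensional laws of $Z_n$ converge to those of $Z$. A weak limit in $l^\infty(\mathscr C)$ would therefore be a bounded version of $Z$. This is impossible, since $\mathscr C$ is countable. The last assertion of the theorem follows from Corollary 2.2. □
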